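\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tcolorbox,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathcal E}
\newcommand{\p}{\bm p}
\newcommand{\rx}{\mathrm x}
\newcommand{\ry}{\mathrm y}
\newcommand{\ru}{\mathrm u}

\title{Policy iteration with super-adjoints:\\ convergence rates without viscosity\\ in deterministic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
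\maketitle

\begin{abstract}
We study a policy iteration for deterministic finite-horizon optimal control that uses no artificial viscosity. It differs from Howard's algorithm, which can fail even for smooth data, in the evaluation step. Each control produced by the current feedback is evaluated in open loop, through the linear transport equation for its super-adjoint, and the lower envelope of these functions is taken. We consider autonomous problems whose data and their state derivatives are bounded and Lipschitz. In a Hilbert state space, the $k$-th iterate is uniformly $O((\log k/k)^{1/2})$-close to the Bellman function, with no convexity assumption. Suppose now that the Hamiltonian has a Lipschitz minimizer in the control and grows exactly quadratically away from it. Then the error is $O((\log k/k)^{2r})$ if extremal controls have $r$ bounded derivatives. It decays \emph{geometrically} in two cases: for fully actuated systems, with constants independent of the dimension, and for finite-dimensional analytic problems, uniformly on compact sets and without any controllability assumption. The horizon is arbitrary and the Bellman function need not be smooth. We also obtain rates, uniform on the Wasserstein space, for nonlocal continuity equations with smooth kernels.
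\end{abstract}

\noindent\textbf{Keywords:} Optimal control, Policy iteration, Exact increment formulas, Feedback optimality conditions, Nonlocal continuity equations

\tableofcontents

\section{Introduction}

Dynamic Programming (DP) identifies global minimizers at the price of a nonlinear Hamilton--Jacobi equation. Pontryagin's Maximum Principle (PMP) asks much less, and cannot tell a minimizer from any other extremal. Pogodaev and Staritsyn \cite{PS} placed a third tool between the two. They attach to a given control its \emph{super-adjoint}, the solution of a linear transport equation, and use it to build a feedback that never increases the cost. The resulting test is necessary for optimality, but not sufficient.

Our goal is to show that these linear equations suffice to go all the way to the Bellman function, and that for broad classes of nonconvex problems $O(\log(1/\varepsilon))$ rounds give accuracy $\varepsilon$.

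\subsection{Circle of ideas}

For a position $(t,\rx)$, consider the problem
\[
V(t,\rx)\doteq\inf\Big\{\int_t^TL(x_\tau,u_\tau)\,d\tau+\ell(x_T)\colon\ \dot x=f(x,u),\ x_t=\rx,\ u\in\U\Big\},\tag{$P$}
\]
with the Hamiltonian $H(\rx,q,\ru)\doteq\langle q,f(\rx,\ru)\rangle+L(\rx,\ru)$.

The classical way of approaching $V$ by linear equations is Howard's policy iteration \cite{How,PB}. One computes the closed-loop cost $v_k$ of a feedback $\alpha_k$, and lets $\alpha_{k+1}$ minimize $H(\rx,\nabla v_k,\cdot)$. For deterministic systems this scheme loses derivatives and may be ill-posed \cite{TTZ}. Even when it is well-posed, it may converge to a wrong limit.

\begin{example}[Failure of Howard's iteration]\label{ex:how}
Let $\dot x=u\in\R$, $L=\ru^2/2$ and $T=4$. Let $\ell$ be smooth and $4$-periodic, with $\ell=0$ on $[-1,1]$ and $\ell(2)=-1$. Start from $\alpha_0=0$. All $v_k$ and $\alpha_{k+1}=-\partial_\rx v_k$ are smooth and periodic, and by induction they vanish for $|\rx|\le1$. Yet $V(0,\rx)\le-1/2$ there, as one sees by moving to $\pm2$ at constant speed.
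\end{example}

We change the evaluation step. The super-adjoint $\p^w_t(\rx)$ of a control $w$ is the cost of using $w$, in open loop, from the position $(t,\rx)$. Given a set $\A_k$ of controls, put
\[
W_k(t,\rx)\doteq\inf_{w\in\A_k}\p^w_t(\rx).
\]
From every position, run the feedback that minimizes $H(\rx,\nabla\p^w_t(\rx),\cdot)$, where $w$ is the currently best element of $\A_k$. Add the realized controls to $\A_k$; this gives $\A_{k+1}$. The gradients of open-loop costs are Lipschitz with a common constant, so no derivative is lost. Moreover, each position benefits from the controls found at other positions.

We prove the following bounds on $W_k-V$, up to constant factors. All of them use the smoothness Assumption (A1). The word ``regular'' refers to Assumption (A3), a two-sided quadratic growth of $H$ in the control.

\begin{center}
\begin{tabular}{lll}
\toprule
Further hypotheses & Error & Theorem\\
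\midrule
Hilbert state space & $(\log k/k)^{1/2}$ & \ref{th:gen}\\
Hilbert state space, Lipschitz minimizer of $H$ & $\log k/k$ & \ref{th:gen}\\
Regular, extremal controls with $r$ bounded derivatives & $(\log k/k)^{2r}$ & \ref{th:smooth}\\
Regular, uniformly analytic extremal controls & $e^{-ck^{1/3}}$ & \ref{th:smooth}\\
Regular, fully actuated & $e^{-ck}$ & \ref{th:geom}\\
Regular, analytic, finite-dimensional (on compact sets) & $e^{-ck}$ & \ref{th:geom}\\
\bottomrule
\end{tabular}
\end{center}
Except in the last line, the constants do not depend on the dimension.

The difficulty is that $V$ has shocks, so that closeness of $W_k$ to $V$ says little about the feedbacks. We therefore fix an initial position and look at times \emph{after} it. Suppose that two elements of $\A_k$ are both nearly optimal continuations of almost the same past. Then this past nearly satisfies the PMP with either of the two adjoints. Two smooth extremal controls that nearly agree on an interval nearly agree at its end. Hence both continuations prescribe almost the same feedback, however much they differ later. This gives a contraction on short time intervals. The intervals shrink near the initial time, but only geometrically.

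\subsection{Organization of the paper. Contribution and novelty}

Section~\ref{sec:gen} defines the iteration and proves its convergence for general Hamiltonians. Section~\ref{sec:reg} contains the fast rates and their meaning for feedback optimality conditions. Section~\ref{sec:mf} treats mean-field control. Standard facts on super-adjoints are proved in the Appendix.

Policy iteration converges geometrically for nondegenerate diffusions with controlled drift \cite{KSS}; see \cite{GGKTZ} for a recent treatment of viscous equations. For deterministic problems, convergence is obtained in \cite{LS} under additional assumptions on the iteration itself. Tang, Tran and Zhang \cite{TTZ} add a finite-difference viscosity of size $h$. Their squared iteration error is at most $C2^{-k}e^{C/h}$, and the viscosity costs $C\sqrt h$. This amounts to $O(\varepsilon^{-2})$ iterations for accuracy $\varepsilon$, with constants depending on the dimension. A similar count for discounted problems is given in \cite{CK}. These works allow merely Lipschitz data, while we need one more derivative. We know of no earlier geometric rate for an iteration without viscosity that covers nonconvex problems on an arbitrary horizon.

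Several ingredients are not ours. Super-adjoints, the exact increment formula, the concatenations $u\triangleright_sw$ and the sampling construction are taken from \cite{PS}; sampling goes back to \cite{KS}. Feedback conditions generated by general majorants of $V$ are due to Dykhta \cite{Dy}. Envelopes of the costs of several policies are familiar in discrete time \cite{SS,Han,CGC,Bar}, and are akin to max-plus methods \cite{FM}. The better behavior of $V$ at interior points of optimal trajectories is classical for uniformly convex Hamiltonians \cite{CS}. The quadratic penalty in Section~\ref{sec:look} is a standard device of viscosity theory \cite{CL}. The use of Noetherianity in Lemma~\ref{lem:obs} follows the idea of Bautin ideals \cite{FY}. What is new is the convergence analysis in continuous time and the resulting rates.

\subsection{Notations and conventions}

\begin{tabular}{ll}
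$I\doteq[0,T]$ & Time horizon\\
$\X$, $\X'$ & Real Banach state space and its dual\\
$U$ & Nonempty bounded subset of a separable Hilbert space\\
$\U$ & Measurable controls $I\to U$\\
$D$, $\nabla$ & Fr\'echet derivative in the state\\
$\Phi^u_{t,s}$ & Flow generated by a control $u$\\
$u\triangleright_sw$ & The control equal to $u$ before $s$ and to $w$ from $s$ on
\end{tabular}

\medskip\noindent
All norms are written $|\cdot|$. Unless stated otherwise, $C,c>0$ denote constants that depend only on $T$ and on the numbers $M$, $B$, $r$ in the hypotheses in force.

\section{General setup}\label{sec:gen}

The following assumption holds throughout.

\begin{tcolorbox}
\textbf{Assumption (A1).} The maps $f\colon\X\times U\to\X$, $L\colon\X\times U\to\R$ and $\ell\colon\X\to\R$ are Fr\'echet differentiable in $\rx$. These maps and $Df$, $DL$, $D\ell$ are bounded by $M$ and are $M$-Lipschitz in all their arguments. Also, $\operatorname{diam}U\le M$.
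\end{tcolorbox}

Fix a common bound $M_1\in(0,M]$ for $Df$, $DL$ and $D\ell$, and put
\[
P(t)\doteq(1+M_1)e^{M_1(T-t)}-1,\qquad P\doteq P(0).
\]
The excess function
\[
\E(\rx,q,\ru)\doteq H(\rx,q,\ru)-\inf_UH(\rx,q,\cdot)
\]
is nonnegative, and it is $C$-Lipschitz in $(\rx,q)$ for $|q|\le P$.

\subsection{Super-adjoints. Exact increment formula}

The super-adjoint of $w\in\U$ is
\[
\p^w_t(\rx)\doteq\int_t^TL\big(\Phi^w_{t,\tau}(\rx),w_\tau\big)\,d\tau+\ell\big(\Phi^w_{t,T}(\rx)\big).
\]
It solves the linear equation $\partial_t\p+H(\rx,\nabla\p,w_t)=0$, $\p_T=\ell$.

\begin{lemma}\label{lem:sa}
For every $w\in\U$, the following holds.
\begin{enumerate}
\item Along any trajectory $x$ of $w$, the function $q_t=\nabla\p^w_t(x_t)$ solves $\dot q=-DH(x,q,w)$, $q_T=D\ell(x_T)$. Moreover, $|q_t|\le P(t)$.
\item The functions $\p^w$ and $\nabla\p^w$ are $C$-Lipschitz on $I\times\X$.
\item If $x$ is a trajectory of $u\in\U$ and $t\le s$, then
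\begin{multline}\label{eq:exact}
\int_t^sL(x,u)\,d\tau+\p^w_s(x_s)-\p^w_t(x_t)\\
=\int_t^s\big[H(x,\nabla\p^w_\tau(x),u)-H(x,\nabla\p^w_\tau(x),w)\big]\,d\tau.
\end{multline}
\end{enumerate}
\end{lemma}

These facts go back to \cite[Section 2]{PS}; see the Appendix for a proof.

\subsection{Comparison controls. The iteration}

Let $\A\subset\U$ be nonempty, and let $W\doteq\inf_{w\in\A}\p^w$. This function is $C$-Lipschitz, $W\ge V$, and $W(T,\cdot)=\ell$. We call $w\in\A$ \emph{$\delta$-active} at $(t,\rx)$ if $\p^w_t(\rx)\le W(t,\rx)+\delta$.

\begin{definition}[Comparison control]
A control $u$ is a \emph{$\delta$-comparison control} for $\A$ at $(t,\rx)$ if its trajectory $x$ from this position has two properties.
\begin{enumerate}
\item[(C1)] For a.e.\ $\tau\in[t,T]$, there is $w\in\A$, $\delta$-active at $(\tau,x_\tau)$, such that $\E(x_\tau,\nabla\p^w_\tau(x_\tau),u_\tau)\le\delta$.
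\item[(C2)] $\int_\tau^sL(x,u)\,d\sigma+W(s,x_s)\le W(\tau,x_\tau)+\delta$ whenever $t\le\tau\le s\le T$.
\end{enumerate}
\end{definition}

For $\A=\{\bar u\}$ and $\delta=0$, (C1) is the feedback equation of \cite[Section 2.6]{PS}, and (C2) follows from \eqref{eq:exact}.

\begin{proposition}\label{pr:exist}
For every $\delta>0$, a $\delta$-comparison control exists at every position.
\end{proposition}

\begin{proof}
Split $[t,T]$ by the nodes $t_i=\min\{t+i\rho,T\}$, where $0<\rho\le1$. At $t_i$, choose $w_i\in\A$ that is $\rho^2$-active at $(t_i,x_{t_i})$. Choose $\ru_i\in U$ with $\E(x_{t_i},\nabla\p^{w_i}_{t_i}(x_{t_i}),\ru_i)\le\rho$, and hold $\ru_i$ until $t_{i+1}$. By Lemma~\ref{lem:sa}(2), property (C1) holds on $[t_i,t_{i+1}]$ with $w=w_i$ and tolerance $C\rho$. Then \eqref{eq:exact} gives (C2) between consecutive nodes with tolerance $C\rho^2$. Summing, and using the Lipschitz continuity of $W$ on the two incomplete steps, we get (C2) with tolerance $C\rho$.
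\end{proof}

\begin{definition}[Super-adjoint policy iteration]\label{def:it}
Start from any nonempty $\A_0\subset\U$. Let $\A_{k+1}\supset\A_k$ contain a $2^{-k}$-comparison control for $\A_k$ at every position. Put $W_k\doteq\inf_{w\in\A_k}\p^w$.
\end{definition}

Clearly $W_k\ge W_{k+1}\ge V$. Our theorems hold for every such sequence, whatever choices are made. By (C2), each of these comparison controls costs at most $W_k+2^{-k}$ from its position. So the bounds on $W_k-V$ also bound the suboptimality of the feedbacks.

\subsection{Look-ahead values. Short intervals}\label{sec:look}

Fix a position $(t_0,\rx_0)$ with $t_0<T$, and a number $\nu\in[0,1]$. A \emph{process} is a control $u$ together with a state $\ry$ at time $t_0$. We denote it by the letter of its control, and give it the cost
\[
\I[u]\doteq\p^u_{t_0}(\ry)+\frac{|\ry-\rx_0|^2}{2\nu}.
\]
For $\nu=0$, only $\ry=\rx_0$ is allowed and the last term is dropped. The process $u\triangleright_sw$ inherits the initial state of $u$. We write $x^u$ for the trajectory and $q^u_\tau\doteq\nabla\p^u_\tau(x^u_\tau)$ for the adjoint.

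For two processes with the same initial state,
\begin{equation}\label{eq:exp}
\I[v]-\I[u]\le\int_{t_0}^T\big[\E(x^u,q^u,v)-\E(x^u,q^u,u)\big]\,d\tau+C\Big(\int_{t_0}^T|v-u|\,d\tau\Big)^2.
\end{equation}
Indeed, write \eqref{eq:exact} for the super-adjoint of $u$ along the trajectory of $v$. Its integrand is $C|v_\tau-u_\tau|$-Lipschitz in the state, and $|x^v-x^u|\le C\int|v-u|$.

For $s\in[t_0,T]$, define the \emph{look-ahead values}
\[
G_k(u,s)\doteq\inf_{w\in\A_k}\I[u\triangleright_sw],\qquad m_k(s)\doteq\inf_uG_k(u,s),
\]
the last infimum being over all processes. Up to the initial penalty, $G_k(u,s)$ equals $\int_{t_0}^sL(x^u,u)\,d\tau+W_k(s,x^u_s)$. Hence $G_k$ and $m_k$ are $C$-Lipschitz in $s$ and nonincreasing in $k$. Also, $m_k$ is nonincreasing in $s$, because $u\triangleright_tw=(u\triangleright_tw)\triangleright_sw$ for $t\le s$. Since $W_k$ is $P$-Lipschitz in the state,
\begin{equation}\label{eq:ends}
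m_k(T)=m_*\doteq\inf\I\le V(t_0,\rx_0),\qquad m_k(t_0)\ge W_k(t_0,\rx_0)-P^2\nu/2.
\end{equation}
Thus we have to carry the value $m_*$ from $s=T$ back to $s=t_0$.

\begin{definition}[Short interval]
An interval $[t,s]\subset[t_0,T]$ is \emph{$\eta$-short} if the following holds for all $k\ge0$, all processes $\bar u$ and all numbers $\underline m\le m_k(s)$. With $e_j(\tau)\doteq G_j(\bar u,\tau)-\underline m$,
\begin{equation}\label{eq:short}
e_{k+1}(t)\le\tfrac14e_k(t)+\tfrac54e_k(s)+3\cdot2^{-k}+\eta.
\end{equation}
\end{definition}

Chaining \eqref{eq:short} along one process would amplify $\eta$ exponentially in the number of intervals. The next lemma avoids this by choosing a new process for every block of iterations.

\begin{lemma}[Counting]\label{lem:count}
Let $0<\eta\le1/2$, and let $[t_*,T]\subset[t_0,T]$ be a union of $N\ge1$ consecutive $\eta$-short intervals. Then
\[
W_k(t_0,\rx_0)-V(t_0,\rx_0)\le C(\nu+t_*-t_0)+9N\eta\qquad\text{for }k\ge CN\log(1/\eta).
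\]
\end{lemma}

\begin{proof}
Let $C_0$ be the Lipschitz constant of $G_k$ in $s$. Choose an integer $J\le C\log(1/\eta)$ such that $2^{-J}(1+C_0T)\le\eta$.

\textbf{1.} We claim that, if $[t,s]$ is $\eta$-short and $k\ge J$, then
\begin{equation}\label{eq:alt}
m_{k+J}(s)<m_k(s)-\eta\qquad\text{or}\qquad m_{k+J}(t)\le m_k(s)+9\eta.
\end{equation}
Suppose that the first inequality fails. Then $\underline m\doteq m_k(s)-\eta\le m_j(s)$ for $k\le j\le k+J$. Choose $\bar u$ with $G_k(\bar u,s)\le m_k(s)+\eta$. We have $e_j(s)\le2\eta$ for $j\ge k$, and $e_k(t)\le1+C_0T$. By \eqref{eq:short},
\[
e_{j+1}(t)\le\tfrac14e_j(t)+\tfrac{13}2\eta,\qquad k\le j<k+J.
\]
Hence $e_{k+J}(t)\le\eta+\frac{26}3\eta\le10\eta$, which gives the second inequality.

\textbf{2.} Let $T=s_0>\dots>s_N=t_*$ be the endpoints of the intervals. Start from $(k,i)=(J,0)$, and apply \eqref{eq:alt} to $[s_{i+1},s_i]$. In the first case pass to $(k+J,i)$, and otherwise to $(k+J,i+1)$.

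The quantity $m_k(s_i)$ starts at $m_*$ and is never smaller than $m_*$. It drops by more than $\eta$ at a move of the first kind, and rises by at most $9\eta$ at a move of the second kind. So there are at most $9N$ moves of the first kind, and $i=N$ is reached within $10N$ moves. Therefore $m_k(t_*)\le m_*+9N\eta$ for $k\ge(10N+1)J$. It remains to use \eqref{eq:ends} and the Lipschitz continuity of $m_k$.
\end{proof}

Both of our criteria for shortness rest on one construction. We say that a process $z$ is \emph{$\gamma$-optimal up to $s$} if $\I[z]\le\I[v\triangleright_sz]+\gamma$ for all processes $v$.

\begin{lemma}\label{lem:three}
Fix $k$, $\bar u$, $[t,s]\subset[t_0,T]$ and $\underline m\le m_k(s)$. Put
\[
\delta\doteq2^{-k},\qquad E\doteq e_k(t)+e_k(s)+\delta.
\]
There exist a control $u$ and a process $\bar z=\bar u\triangleright_s\bar w$ with the following properties, where $v\doteq\bar u\triangleright_tu$.
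\begin{enumerate}
\item[(a)] The process $\bar z$ is $E$-optimal up to $s$.
\item[(b)] For a.e.\ $\tau\in[t,s]$, some process $z=v\triangleright_\tau w$ is $2E$-optimal up to $\tau$ and satisfies $\E(x^z_\tau,q^z_\tau,u_\tau)\le\delta$.
\item[(c)] Inequality \eqref{eq:short} holds provided that
\begin{equation}\label{eq:goal}
\I[v\triangleright_s\bar w]-\I[\bar z]\le\tfrac14E+\tfrac12\delta+\eta.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For $\tau\le s$, every process that follows an element of $\A_k$ after $\tau$ costs at least $m_k(\tau)\ge m_k(s)\ge\underline m$. In particular, $e_k(t)$ and $e_k(s)$ are nonnegative. Choosing $\bar w\in\A_k$ with $\I[\bar z]\le G_k(\bar u,s)+\delta$ gives (a).

Let $u\in\A_{k+1}$ be a $\delta$-comparison control for $\A_k$ at $(t,x^{\bar u}_t)$, and take $w$ from (C1). By (C2),
\[
\I[z]\le G_k(v,\tau)+\delta\le G_k(\bar u,t)+2\delta\le\underline m+2E.
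\]
Since $q^z_\tau=\nabla\p^w_\tau(x^v_\tau)$, we get (b). Finally, (C2) on $[s,T]$ gives
\[
G_{k+1}(\bar u,t)\le\I[v]=G_k(v,T)\le G_k(v,s)+\delta\le\I[v\triangleright_s\bar w]+\delta.
\]
So $e_{k+1}(t)\le e_k(s)+2\delta+\I[v\triangleright_s\bar w]-\I[\bar z]$, and (c) follows.
\end{proof}

\subsection{Convergence for general Hamiltonians}

The next assumption is of the type used in \cite{TTZ}. It allows active control constraints.

\begin{tcolorbox}
\textbf{Assumption (A2).} For $|q|\le3P$, the function $H(\rx,q,\cdot)$ has a minimizer $\alpha(\rx,q)\in U$ that is $M$-Lipschitz in $(\rx,q)$.
\end{tcolorbox}

\begin{theorem}\label{th:gen}
Let $\X$ be a Hilbert space, and assume (A1). Then, on $I\times\X$ and for $k\ge2$:
\begin{enumerate}
\item[(i)] $W_k-V\le C(\log k/k)^{1/2}$;
\item[(ii)] if (A2) also holds, $W_k-V\le C\log k/k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\nu>0$ and an interval $[t,s]$ of length at most $h\le1/2$. We use the notation of Lemma~\ref{lem:three}, and write $(\bar x,\bar q)\doteq(x^{\bar z},q^{\bar z})$. By \eqref{eq:exp},
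\begin{equation}\label{eq:g1}
\I[v\triangleright_s\bar w]-\I[\bar z]\le\int_t^s\E(\bar x,\bar q,u)\,d\tau+Ch^2.
\end{equation}

\textbf{1.} The processes $z$ and $\bar z$ have the same initial state $\ry$. As functions of $\ry$, their costs have $(C/\nu)$-Lipschitz gradients. A gradient step in $\ry$ cannot lower either cost by more than $2E$. Therefore both
\[
|q^z_{t_0}+(\ry-\rx_0)/\nu|^2\quad\text{and}\quad|\bar q_{t_0}+(\ry-\rx_0)/\nu|^2
\]
are at most $CE/\nu$. On $[t_0,t]$, the two trajectories coincide and the two adjoints solve the same linear equation. On $[t,\tau]$, all of them are $C$-Lipschitz in time. Hence
\begin{equation}\label{eq:g2}
|x^z_\tau-\bar x_\tau|+|q^z_\tau-\bar q_\tau|\le C\big(\sqrt{E/\nu}+h\big).
\end{equation}

\textbf{2.} By Lemma~\ref{lem:three}(b) and \eqref{eq:g2}, the right-hand side of \eqref{eq:g1} is at most
\[
h\delta+Ch\sqrt{E/\nu}+Ch^2\le\tfrac12\delta+\tfrac14E+Ch^2/\nu.
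\]
So $[t,s]$ is $Ch^2/\nu$-short. Take $h$ small and $\nu=\sqrt h$, and apply Lemma~\ref{lem:count} with $t_*=t_0$ and $N\le C/h$. We get $W_k-V\le C\sqrt h$ for $k\ge Ch^{-1}\log(1/h)$. For large $k$, a suitable multiple of $\log k/k$ is an admissible $h$, and (i) follows. For bounded $k$, enlarge $C$.

\textbf{3.} Assume (A2), and write $\xi=(\rx,q)$. The function $H(\cdot,\ru)$ is $C^{1,1}$. Also,
\[
H(\xi,\alpha(\xi))\ge H(\xi',\alpha(\xi'))+\partial_\xi H(\xi',\alpha(\xi'))(\xi-\xi')-C|\xi-\xi'|^2,
\]
because $\alpha(\xi')$ is a minimizer and $\alpha$ is Lipschitz. Use this at $\xi$ and at $2\xi'-\xi$. For $|q|,|q'|\le P$, we find
\[
\E(\xi,\ru)\le\E(\xi,\ru)+\E(2\xi'-\xi,\ru)\le2\E(\xi',\ru)+C|\xi-\xi'|^2.
\]
The right-hand side of \eqref{eq:g1} is now at most $2h\delta+ChE/\nu+Ch^2$. So $[t,s]$ is $Ch^2$-short if $h=c\nu$ with $c$ small. Lemma~\ref{lem:count} gives $W_k-V\le Ch$ for $k\ge Ch^{-1}\log(1/h)$, and (ii) follows.
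\end{proof}

\section{Regular setup}\label{sec:reg}

In this section, $\X$ is again a Banach space and $\nu=0$. We add a uniform form of the strict Legendre--Weierstrass condition.

\begin{tcolorbox}
\textbf{Assumption (A3).} Assumption (A2) holds and, for all $\rx\in\X$, $|q|\le P$ and $\ru\in U$,
\[
M^{-1}|\ru-\alpha(\rx,q)|^2\le\E(\rx,q,\ru)\le M|\ru-\alpha(\rx,q)|^2.
\]
\end{tcolorbox}

In the following examples, the functions of $\rx$ are arbitrary data as in (A1). No convexity in $\rx$ is required.

\begin{example}[Full actuation]\label{ex:full}
Let $\X$ be a separable Hilbert space, $f=f_0(\rx)+\ru$ and $L=L_0(\rx)+|\ru|^2/2$. Then $P$ does not depend on $U$. Take for $U$ the closed ball of radius $P$. Assumption (A3) holds, with $\alpha=-q$ for $|q|\le P$. This covers Example~\ref{ex:how}.
\end{example}

\begin{example}[Saturating controls]\label{ex:sat}
Let $f=f_0+\sum_{j=1}^m\ru^jf_j$ and $L=L_0(\rx)+\psi(\ru)$, where
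\[
\psi(\ru)\doteq\lambda\big(1-\sqrt{1-|\ru|^2}\big),\qquad\lambda>0.
\]
Let $U=\{|\ru|\le\varrho\}\subset\R^m$ with $\varrho<1$. We can fix $P$ independently of $\varrho$. For $|q|\le P$, the vector $\sigma\doteq(\langle q,f_j(\rx)\rangle)_{j=1}^m$ is bounded. So $\alpha=-\sigma/\sqrt{\lambda^2+|\sigma|^2}$ lies in the interior of $U$ if $\varrho$ is close enough to $1$, and then (A3) holds.
\end{example}

\subsection{Near-optimal processes are near-extremal}

For a process $u$, put $a^u_\tau\doteq\alpha(x^u_\tau,q^u_\tau)$. The PMP reads $u=a^u$.

\begin{lemma}\label{lem:near}
Assume (A1) and (A3). There is a constant $h_0>0$ such that the following holds.
\begin{enumerate}
\item If $v=u$ outside an interval $\Delta$ of length at most $h_0$, then
\[
\I[v]-\I[u]\le C\int_\Delta|v-a^u|^2\,d\tau-\frac1{2M}\int_\Delta|u-a^u|^2\,d\tau.
\]
\item If $u$ is $\gamma$-optimal up to $s$, then $\int_{t_0}^s|u-a^u|^2\,d\tau\le C\gamma$.
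\end{enumerate}
\end{lemma}

\begin{proof}
The last term of \eqref{eq:exp} is at most $2Ch_0\int_\Delta(|v-a^u|^2+|u-a^u|^2)$. Together with (A3), this gives the first assertion. For the second, split $[t_0,s]$ into at most $1+T/h_0$ such intervals, and apply the first assertion on each of them with $v=a^u$.
\end{proof}

\subsection{Observability of extremals}

An \emph{extremal arc} on $[t_0,\tau]$ is a solution $\xi=(x,q)$ of
\[
\dot\xi=Z(\xi)\doteq\big(f(x,\alpha(\xi)),\,-DH(x,q,\alpha(\xi))\big),\qquad|q_\tau|\le P(\tau).
\]
Its control is $a\doteq\alpha(\xi)$. The field $Z$ is bounded and Lipschitz for $|q|\le3P$, and $|\dot q|\le M_1(1+|q|)$. So each such terminal value determines an arc on the whole of $[t_0,\tau]$, along which $|q|\le P$.

\begin{definition}
Extremals are \emph{$(\kappa,\zeta)$-observable} at $\tau\in(t_0,T]$ if
\[
|a_\tau-a'_\tau|^2\le\kappa\Big(\int_{t_0}^\tau|a-a'|^2\,d\sigma+|x_\tau-x'_\tau|^2\Big)+\zeta
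\]
for any two extremal arcs on $[t_0,\tau]$ whose endpoints $x_\tau$, $x'_\tau$ lie within $MT$ of $\rx_0$.
\end{definition}

The following proposition is the central estimate of the paper.

\begin{proposition}\label{pr:key}
Assume (A1) and (A3). There is a constant $c_0>0$ with the following property. If extremals are $(\kappa,\zeta)$-observable at every $\tau\in[t,s]$ and $(1+\kappa)(s-t)\le c_0$, then $[t,s]$ is $C\zeta(s-t)$-short.
\end{proposition}

\begin{proof}
\textbf{1.} For any process $z$, the pair $(x^z,q^z)$ solves $\dot\xi=Z(\xi)$ up to an error of size $C|z-a^z|$. Let $a$ be the control of the extremal arc ending at $(x^z_\tau,q^z_\tau)$. Then $a_\tau=a^z_\tau$, and Gr\"onwall's lemma gives
\[
\int_{t_0}^\tau|a-z|^2\,d\sigma\le C\int_{t_0}^\tau|z-a^z|^2\,d\sigma.
\]
Apply this to two processes $z$ and $\bar z$, and note that $|x^z_\tau-x^{\bar z}_\tau|^2\le C\int_{t_0}^\tau|z-\bar z|^2$. For $\tau\in[t,s]$, observability yields
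\begin{equation}\label{eq:transfer}
|a^z_\tau-a^{\bar z}_\tau|^2\le C\kappa\int_{t_0}^\tau\big(|z-\bar z|^2+|z-a^z|^2+|\bar z-a^{\bar z}|^2\big)\,d\sigma+\zeta.
\end{equation}

\textbf{2.} Now take $u$, $\bar z$ and $z$ from Lemma~\ref{lem:three}, and put
\[
R(\tau)\doteq\int_t^\tau|u-a^{\bar z}|^2\,d\sigma.
\]
By Lemma~\ref{lem:near}(2), the integrals of the last two terms in \eqref{eq:transfer} are at most $CE$. Since $z=\bar z$ before $t$ and $z=u$ on $[t,\tau)$, the integral of the first term is at most $2R(\tau)+CE$. Lemma~\ref{lem:three}(b) and (A3) give $|u_\tau-a^z_\tau|^2\le M\delta\le ME$. Hence, for a.e.\ $\tau\in[t,s]$,
\[
\dot R(\tau)\le2|u_\tau-a^z_\tau|^2+2|a^z_\tau-a^{\bar z}_\tau|^2\le C(1+\kappa)\big(E+R(\tau)\big)+2\zeta.
\]
The outer inequality does not involve $z$, so no measurable choice of $z$ is needed.

\textbf{3.} Let $c_0\le\min\{1,h_0\}$. Gr\"onwall's lemma and Lemma~\ref{lem:near}(1) give
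\[
\I[v\triangleright_s\bar w]-\I[\bar z]\le CR(s)\le Cc_0E+C\zeta(s-t).
\]
For small $c_0$, this implies \eqref{eq:goal}.
\end{proof}

We verify observability under each of four conditions.

\begin{tcolorbox}
\begin{enumerate}
\item[(S$_r$)] \emph{Smoothness of order $r\ge1$.} The control of each extremal arc has a $B$-Lipschitz derivative of order $r-1$.
\item[(S$_\omega$)] \emph{Uniform analyticity.} These controls satisfy $|a^{(j)}|\le B^jj!$ for all $j\ge1$, where $B\ge1$.
\item[(F)] \emph{Full actuation.} $|q-q'|\le B|\alpha(\rx,q)-\alpha(\rx,q')|$ for all $\rx$ and all $|q|,|q'|\le P$.
\item[(N)] \emph{Finite-dimensional analyticity.} $\X=\R^n$, $U\subset\R^m$, and $\alpha$, $Z$ are real analytic in a neighborhood of $\R^n\times\{|q|\le P\}$.
\end{enumerate}
\end{tcolorbox}

Condition (S$_1$) is automatic. Condition (S$_r$) holds if $\alpha$ and $Z$ have bounded derivatives up to order $r$. Example~\ref{ex:full} satisfies (F). Example~\ref{ex:sat} satisfies (N) for any analytic $f_j$, $L_0$, $\ell$ on $\R^n$.

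\begin{lemma}\label{lem:obs}
Assume (A1) and (A3), and let $0<h\le\tau-t_0$. Extremals are $(\kappa,\zeta)$-observable at $\tau$ with
\begin{enumerate}
\item[(i)] $\kappa=2r^2/h$ and $\zeta=8r^2B^2h^{2r}$, under (S$_r$);
\item[(ii)] $\kappa=2r^2/h$ and $\zeta=8r^2(Bh)^{2r}$ for every integer $r\ge1$, under (S$_\omega$);
\item[(iii)] $\kappa=C/(\tau-t_0)$ and $\zeta=0$, under (F);
\item[(iv)] $\kappa=C_K/(\tau-t_0)$ and $\zeta=0$, under (N), for $\rx_0$ in a compact set $K$. Here $C_K$ depends on $K$ and on the problem.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\phi\doteq a-a'$ and $\|\phi\|_h^2\doteq h^{-1}\int_{\tau-h}^\tau|\phi|^2$. Expanding a polynomial $\pi$ of degree less than $r$ in Legendre polynomials gives
\begin{equation}\label{eq:leg}
|\pi(\tau)|\le r\|\pi\|_h.
\end{equation}

\textbf{1.} Let $\pi$ be the Taylor polynomial of $\phi$ at $\tau$ of degree $r-1$. By \eqref{eq:leg},
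\[
|\phi(\tau)|^2\le2r^2\|\phi\|_h^2+2r^2\|\phi-\pi\|_h^2.
\]
On $[\tau-h,\tau]$, the remainder $|\phi-\pi|$ is at most $2Bh^r$ under (S$_r$), and at most $2(Bh)^r$ under (S$_\omega$). This proves (i) and (ii).

\textbf{2.} Assume (F). For every $\sigma\in[t_0,\tau]$,
\[
|\phi(\tau)|\le C|\xi_\sigma-\xi'_\sigma|\le C\big(|\phi(\sigma)|+|x_\sigma-x'_\sigma|\big)
\le C\Big(|\phi(\sigma)|+|x_\tau-x'_\tau|+\int_{t_0}^\tau|\phi|\Big).
\]
The outer inequalities follow from Gr\"onwall's lemma, and the middle one from (F) and (A2). Squaring and averaging over $\sigma$ gives (iii).

\textbf{3.} Assume (N). In this step, constants depend on $K$ and on the problem. The pair $(\xi,\xi')$ is a trajectory of the analytic field $\widetilde Z\doteq Z\oplus Z$. It stays in the compact set $\mathcal K\times\mathcal K$, where
\[
\mathcal K\doteq\{(\rx,q)\colon\operatorname{dist}(\rx,K)\le2MT,\ |q|\le P\}.
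\]
Let $\varphi(\xi,\xi')\doteq\alpha(\xi)-\alpha(\xi')$. Then $\phi^{(j)}$ is the value of the iterated Lie derivative $\widetilde Z^j\varphi$ along the trajectory.

The ring of real analytic germs at a point is Noetherian. So the ideals generated by the components of $\varphi,\widetilde Z\varphi,\dots,\widetilde Z^{d-1}\varphi$ stabilize as $d$ grows. Thus each point of $\mathcal K\times\mathcal K$ has a neighborhood in which
\[
|\widetilde Z^d\varphi|\le C\sum_{j<d}|\widetilde Z^j\varphi|
\]
for some $d\ge1$. Choose a finite subcover. Since $\widetilde Z$ is bounded, there is $h_1\in(0,1]$ such that every piece of trajectory of duration at most $h_1$ lies in one member of this cover.

Let $h\le\min\{h_1,\tau-t_0\}$, and take the $d$ of a member containing the piece over $[\tau-h,\tau]$. Put $Y\doteq\sum_{j<d}|\phi^{(j)}(\tau)|$. Gr\"onwall's lemma gives $|\phi^{(d)}|\le CY$ on $[\tau-h,\tau]$. The Taylor polynomial $\pi$ of degree $d-1$ therefore satisfies
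\[
\|\phi-\pi\|_h\le Ch^dY,\qquad\|\pi\|_h\ge ch^{d-1}Y.
\]
The second bound follows from scaling and the equivalence of norms on polynomials. After decreasing $h_1$, we have $\|\phi-\pi\|_h\le\frac12\|\pi\|_h$. Now \eqref{eq:leg} gives $|\phi(\tau)|\le2d\|\phi\|_h$. Taking $h=\min\{h_1,\tau-t_0\}$ proves (iv).
\end{proof}

\subsection{Geometric rates and rates of arbitrary order}

\begin{theorem}[Geometric convergence]\label{th:geom}
Assume (A1) and (A3).
\begin{enumerate}
\item[(i)] Under (F), $W_k-V\le Ce^{-ck}$ on $I\times\X$. The constants depend only on $M$, $B$ and $T$.
\item[(ii)] Under (N), for each compact $K\subset\R^n$ there are $C_K,c_K>0$ such that $W_k-V\le C_Ke^{-c_Kk}$ on $I\times K$. They depend on $K$ and on the problem, but not on the sequence $(\A_k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:obs}(iii),(iv) and Proposition~\ref{pr:key}, there is $\theta>0$ such that $[t,s]$ is $0$-short whenever $0<s-t\le\theta(t-t_0)$. In case (ii), $\theta$ depends on $K$ and on the problem. Put
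\[
s_i\doteq t_0+(T-t_0)(1+\theta)^{-i},\qquad i\ge0.
\]
Fix an integer $k_*\ge0$. Take $\underline m=V(t_0,\rx_0)$, and a process $\bar u$ with $\I[\bar u]\le\underline m+2^{-k_*}$. Since $e_0$ is $C$-Lipschitz and $e_0(T)\le1$, there is a constant $A\ge3$ with $e_0\le A$. We claim that
\[
e_k(s_i)\le A\,10^i\,2^{-k},\qquad0\le k\le k_*,\quad i\ge0.
\]
This is clear for $k=0$. It holds for $i=0$ because $e_k(T)\le2^{-k_*}$. For $i\ge1$, induction on $k$ and \eqref{eq:short} on $[s_i,s_{i-1}]$ give
\[
e_{k+1}(s_i)\le\big(\tfrac14+\tfrac18\big)A\,10^i\,2^{-k}+3\cdot2^{-k}\le A\,10^i\,2^{-k-1}.
\]
Consequently,
\[
W_{k_*}(t_0,\rx_0)-V(t_0,\rx_0)=e_{k_*}(t_0)\le A\,10^i\,2^{-k_*}+C(1+\theta)^{-i}.
\]
For $i=\lfloor k_*/4\rfloor$, both terms decay geometrically in $k_*$.
\end{proof}

\begin{theorem}[Rates of arbitrary order]\label{th:smooth}
Assume (A1) and (A3). On $I\times\X$ and for $k\ge2$:
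\begin{enumerate}
\item[(i)] under (S$_r$), $W_k-V\le C(\log k/k)^{2r}$; for $r=1$, no extra condition is needed;
\item[(ii)] under (S$_\omega$), $W_k-V\le Ce^{-ck^{1/3}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1.} Let $h>0$ be small. For $t>t_0$, use Lemma~\ref{lem:obs}(i) with the window $\min\{h,t-t_0\}$. By Proposition~\ref{pr:key}, $[t,s]$ is $Ch^{2r+1}$-short whenever $s-t\le c\min\{h,t-t_0\}$.

Put $t_*\doteq t_0+h^{2r}$. If $t_*\ge T$, then $W_k-V\le Ch^{2r}$ at $(t_0,\rx_0)$ trivially. Otherwise, $[t_*,T]$ is a union of $N\le C(\log(1/h)+1/h)\le C/h$ such intervals. Lemma~\ref{lem:count} gives $W_k-V\le Ch^{2r}$ for $k\ge Ch^{-1}\log(1/h)$. This proves (i).

\textbf{2.} Let $\Lambda$ be a large integer. For $1\le j\le\Lambda$, put $h_j\doteq2^{-j}/B$ and $r_j\doteq\lceil\Lambda/j\rceil$. As before, we may assume that $t_*\doteq t_0+h_\Lambda<T$. For $t\ge t_*$, let $j$ be the least index with $h_j\le t-t_0$. By Lemma~\ref{lem:obs}(ii), extremals are observable at every $\tau\ge t$ with
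\[
\kappa=2r_j^2/h_j,\qquad\zeta=8r_j^24^{-jr_j}\le8\Lambda^24^{-\Lambda}.
\]
So $[t,s]$ is $\eta$-short for $s-t\le ch_j/r_j^2$, where $\eta\doteq C\Lambda^24^{-\Lambda}$. Here $c$ and $C$ do not depend on $j$ or $\Lambda$.

In covering $[t_*,T]$, each index $j$ accounts for at most $Cr_j^2$ intervals. Hence
\[
N\le C\sum_{j\le\Lambda}(2\Lambda/j)^2\le C\Lambda^2.
\]
Lemma~\ref{lem:count} gives $W_k-V\le C2^{-\Lambda}$ for $k\ge C\Lambda^3$. This proves (ii).
\end{proof}

\subsection{Feedback optimality conditions}

Return to the question of \cite{PS}: is a given control $\bar u$ optimal from $(0,\rx_0)$? Start the iteration from $\A_0=\{\bar u\}$. Say that $\bar u$ \emph{passes level $k$} if no control in $\A_k$ is cheaper than $\bar u$ from $(0,\rx_0)$. An optimal control passes every level. The theorems above say how much a finite level certifies.

\begin{corollary}
Under the hypotheses of any part of Theorems \ref{th:gen}, \ref{th:geom} or \ref{th:smooth}, let $\varepsilon_k$ be the corresponding error bound at $(0,\rx_0)$. A control that passes level $k$ is globally $\varepsilon_k$-optimal.
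\end{corollary}

\begin{proof}
Passing level $k$ means that $\p^{\bar u}_0(\rx_0)=W_k(0,\rx_0)$, and $W_k\le V+\varepsilon_k$ there.
\end{proof}

\section{Mean-field control setup}\label{sec:mf}

We turn to the model of \cite[Section 3]{PS}, with a nonlocal field given by kernels. The state is a probability measure $\mu\in\mathcal P_2(\R^n)$, and the control $u=(u^1,\dots,u^m)$ is common to all particles. With $u^0\doteq1$, the problem is
\begin{align*}
\text{Minimize}\quad&\int_t^T\psi(u_\tau)\,d\tau+\iint g(\rx,\ry)\,d\mu_T(\rx)\,d\mu_T(\ry)\\
\text{subject to}\quad&\partial_\tau\mu+\operatorname{div}\big(F(\cdot,\mu,u)\mu\big)=0,\qquad F(\rx,\mu,\ru)\doteq\sum_{j=0}^m\ru^j\!\int K_j(\rx,\ry)\,d\mu(\ry).
\end{align*}
Solutions are transported by the characteristic flow. Super-adjoints are now functions on $\mathcal P_2$. In Definition~\ref{def:it}, the Hamiltonian at $\mu$ is
\[
\psi(\ru)+\frac d{d\varepsilon}\Big|_{\varepsilon=0}\p^w_t\big((\mathrm{id}+\varepsilon F(\cdot,\mu,\ru))_\sharp\mu\big).
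\]

\begin{tcolorbox}
\textbf{Assumption (A4).} The kernels $K_j\colon\R^{2n}\to\R^n$ and $g\colon\R^{2n}\to\R$ are smooth and bounded, and so is each of their derivatives.
\end{tcolorbox}

\begin{theorem}\label{th:mf}
Assume (A4). In each case below, the iteration is well defined, and the bound holds on $I\times\mathcal P_2(\R^n)$ for $k\ge2$, with constants depending only on the data.
\begin{enumerate}
\item[(i)] If $\psi=0$ and $U\subset\R^m$ is compact, then $W_k-V\le C(\log k/k)^{1/2}$.
\item[(ii)] If $\psi$ and $U$ are as in Example~\ref{ex:sat}, with $\varrho$ close enough to $1$, then $W_k-V\le C_rk^{-r}$ for every $r$.
\item[(iii)] If, in case (ii), the derivatives of order $i$ of the kernels are bounded by $B^{i+1}i!$ for all $i$, then $W_k-V\le Ce^{-ck^{1/3}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1.} Fix $\vartheta\in\mathcal P_2$. Take $\X\doteq C_b(\R^n;\R^n)$ and $\rx_0=0$. To $X\in\X$, associate the measure $\mu(X)\doteq(\mathrm{id}+X)_\sharp\vartheta$, and put
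\begin{align*}
f_j(X)(a)&\doteq\int K_j\big(a+X(a),b+X(b)\big)\,d\vartheta(b),\\
\ell(X)&\doteq\iint g\big(a+X(a),b+X(b)\big)\,d\vartheta(a)\,d\vartheta(b).
\end{align*}
These maps are smooth on $\X$. Their derivatives of order $i$ are bounded by $2^i$ times the bounds for the kernels, for every $\vartheta$. So (A1) holds uniformly in $\vartheta$.

The map $X\mapsto\mu(X)$ carries trajectories to trajectories. It pulls back the super-adjoints and Hamiltonians on $\mathcal P_2$ to those on $\X$. Hence Proposition~\ref{pr:exist} provides comparison controls at $(t,\vartheta)$, and any iteration on $\mathcal P_2$ is also an iteration on $\X$.

\textbf{2.} In case (ii), Example~\ref{ex:sat} gives (A3). The derivatives of $\alpha$ and $Z$ of each order are bounded for $|q|\le P$, so (S$_r$) holds for all $r$. In case (iii), those of order $i$ are bounded by $C^{i+1}i!$, and Cauchy's method of majorants gives (S$_\omega$). Apply Theorem~\ref{th:smooth}.

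\textbf{3.} For (i), repeat the proof of Theorem~\ref{th:gen}(i), measuring the initial penalty in the norm of $L^2_\vartheta$. Only \eqref{eq:ends} and \eqref{eq:g2} involve this penalty.

Adjoints have the form $Y\mapsto\int q\cdot Y\,d\vartheta$ with $q\in C_b(\R^n;\R^n)$. Write $x_a\doteq a+X(a)$, and let $D_1$, $D_2$ be the derivatives in the two arguments of a kernel. Then
\begin{align*}
-\dot q(a)&=\sum_ju^j\int\big[D_1K_j(x_a,x_b)^\top q(a)+D_2K_j(x_b,x_a)^\top q(b)\big]\,d\vartheta(b),\\
q_T(a)&=\int\big[D_1g(x_a,x_b)+D_2g(x_b,x_a)\big]\,d\vartheta(b).
\end{align*}
Gr\"onwall's lemma gives first $\sup|q|\le C$. In $L^2_\vartheta$, it then shows that $q_{t_0}$ is a $C$-Lipschitz function of the initial state. It also shows that the linear equation for $q$ changes $L^2_\vartheta$-norms by at most a factor $C$. The gradient step in the initial state stays in $\X$. Finally, the $L^2_\vartheta$-norm of $q$ dominates its norm in $\X'$. So \eqref{eq:ends} and \eqref{eq:g2} hold, with other constants, and the rest of the proof is unchanged.
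\end{proof}

Case (iii) includes trigonometric polynomial kernels, such as that of the Kuramoto model.

\section{Conclusions}

\subsection{R\'esum\'e. Advantages and shortcomings}

Linear transport equations with explicit characteristics, combined with a lower envelope, recover the Bellman function. The iteration is monotone and starts from any control. Its rate is governed by the regularity of extremals in time, and is not spoiled by shocks or by spurious local minima.

The theorems concern this modified iteration. By Example~\ref{ex:how}, they are false for Howard's. The fast rates need (A3), which excludes bang-bang problems and active hard constraints; for those we have only Theorem~\ref{th:gen} and Theorem~\ref{th:mf}(i). We do not claim that any of the rates is sharp.

\subsection{Numerical algorithms}

As is usual for policy iteration, we count rounds, and each round ranges over all positions. The number of rounds does not grow when the sampling step in Proposition~\ref{pr:exist} is refined. An implementation on a grid would still have a cost per round exponential in the dimension. For regular Hamiltonians, $V$ can also be computed by exhaustive comparison of characteristics. Our results are therefore statements on the convergence of an iteration, and give no new bound on the arithmetic complexity of Hamilton--Jacobi equations.

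\subsection{Generalizations}

We leave three questions open. Is the convergence geometric for analytic mean-field problems? What is the true rate for control-linear problems? Do the results extend to degenerate diffusions?

\appendix

\section{Proof of Lemma~\ref{lem:sa}}

\textbf{1.} Under (A1), the flow $\Phi^w$ is globally defined and of class $C^1$ in the state. Its derivative solves the variational equation. Differentiating the definition of $\p^w$ gives the adjoint equation. The bound $|q_t|\le P(t)$ follows from $|\dot q|\le M_1(1+|q|)$ and $|q_T|\le M_1$.

\textbf{2.} Gr\"onwall's lemma, applied to the state and then to the adjoint, shows that $\nabla\p^w_t$ is $C$-Lipschitz in $\rx$. Along a trajectory of $w$, the functions $x_t$, $\p^w_t(x_t)$ and $q_t$ are $C$-Lipschitz in time. Together with the Lipschitz continuity in $\rx$, this gives the second assertion.

\textbf{3.} Let $x$ be a trajectory of $u$. Let $y$ be the trajectory of $w$ with $y_\tau=x_\tau$, and put $\tau'\doteq\tau+h$. Then $|x-y|\le Ch$ on $[\tau,\tau']$, and
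\begin{align*}
\p^w_\tau(x_\tau)&=\int_\tau^{\tau'}L(x,w)\,d\sigma+\p^w_{\tau'}(y_{\tau'})+O(h^2),\\
x_{\tau'}-y_{\tau'}&=\int_\tau^{\tau'}\big[f(x,u)-f(x,w)\big]\,d\sigma+O(h^2).
\end{align*}
Since $\nabla\p^w$ is Lipschitz, \eqref{eq:exact} holds on $[\tau,\tau']$ up to an error $O(h^2)$, uniformly in $\tau$. Sum over a partition of $[t,s]$ and let its mesh tend to zero.\qed

\end{document}
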